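# One output is enough: Granularity separations for scalar Mixture of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boix-Adsera and Rigollet constructed Mixture-of-Experts layers with $k$ active experts out of $m$ that cannot be approximated by layers with as many active parameters but far fewer than $\binom mk$ expert configurations. Their proof needs a high-dimensional output. We show that the separation survives, with the optimal exponent, when the layer has one output and each expert is one neuron. We also give a layer with $2k$ neurons that no top-1 layer with fewer than $\exp(ck^{1/5})$ neurons can approximate, regardless of its weights or its number of active parameters. Both results rest on the convexity of the regions of a linear router.

## 1 Introduction

A Mixture-of-Experts (MoE) layer scores $m$ experts with a linear router and evaluates the $k$ that score highest [S+17]. The number $k$ is the *granularity*, and raising it lowers the loss of trained models [K+24]. Boix-Adsera and Rigollet [BR25] offered an explanation through expressivity. They built a teacher layer that a student with $k'$ active experts out of $m'$ can approximate, at an equal number of active parameters, only if $\binom{m'}{k'}\gtrsim\binom mk^{0.99}$.

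Their teacher assigns well-separated vectors, or matrices with high-rank differences, to different configurations of experts. This takes many output coordinates. The resulting lower bound holds even against students with arbitrary routers. No such bound can hold for a yes-or-no decision, since an arbitrary router could make the decision itself and call one of two experts. This leaves a basic question open:

*Does granularity still help when a layer has to produce only one number?*

**Our contribution.** It does, and by essentially the largest possible amount.

**Informal Theorem 1.1.** *Fix $\eta>0$ and let $m/k$ be large.*

1. *There is a top-$k$ layer with $m$ one-neuron experts and one output on which every student with as many active parameters and $\binom{m'}{k'}\le\binom mk^{1-\eta}$ has constant relative error. With constant experts, the output is a single bit.*
2. *There is such a layer on which every student with $\mathrm{poly}(k)$ active neurons and $\binom{m'}{k'}\le\exp(ck/\log^{5/2}k)$ has relative error at least $1-\eta$, for large $k$.*

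The exponent in the first part is optimal. A top-1 layer with one expert for each $k$-set $S$, routed by the sum of the routing vectors in $S$, reproduces any top-$k$ layer exactly. The second part drops the comparison at equal active parameters: the student may activate far more neurons than the teacher has in total.

| Result | Outputs | Teacher's expert width $w$ | Student's active neurons | Configurations needed | Relative error |
|---|---|---|---|---|---|
| [BR25] | $d$ | $\ge C\log m$ | $kw$ | $c\binom mk^{0.99}$ | $c$ |
| Theorem 3.3 | 1 | 1 | $ck\log(m/k)$ | $\binom mk^{1-\eta}$ | $c$ |
| Theorem 3.4 | 1 | $\ge k\log^2(m/k)$ | $3kw$ | $\binom mk^{1-\eta}$ | $c$ |
| Theorem 3.5 | 1 | 1 | $W\le \exp(ck^{1/5})$ | $\exp(ck/\log^{5/2}W)$ | $1-\eta$ |

*Table 1: Separations for ReLU experts.*

**Proof ingredients.** A linear router cuts the input space into convex cells. Suppose there are $e^L$ cells in dimension $n$. We show that moving a Gaussian input toward the barycenter of its cell, by a fraction $1/(L+\sqrt n)$ of the distance, only mildly changes its distribution. The student's active experts stay fixed during this move. We design teachers whose output changes, mainly by using the competition for $k$ slots to count scores above a threshold modulo 2. Against very wide students, we replace the short segment by a small box inside the cell on which the teacher is a parity function.

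### 1.1 Discussion and related work

The closest work is [BR25], from which we take the model, the error criterion and the use of Gaussian routing vectors. Other work counts the linear regions of top-$k$ layers [STGL26], bounds the router rank needed to realize prescribed configurations [WGB26], and gives approximation rates for structured targets [WE25]. We know of no earlier granularity separation for scalar outputs under Gaussian inputs.

On the Boolean cube, DiCicco, Podolskii and Reichman [DPR24] separate $k$-nearest-neighbor from nearest-neighbor representations exponentially. They also record the $\binom mk$ simulation, and show that order statistics of linear forms compute symmetric functions of threshold gates. Our counting construction is a version of that observation. Their lower bounds concern exact representation with constant labels and come from sign-rank. The Gaussian setting behaves differently: on the cube, parity needs only linearly many anchors [HLT22].

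Related geometric ideas appear in the work of Rademacher and Vempala [RV08], who prove lower bounds from the spread of mass in convex cells, and of De, Nadimpalli and Servedio [DNS23], who use dilations to lower-bound the number of facets of an approximating polytope.

Lower bounds for dense shallow networks with unrestricted weights go back to [ES16]. A compactly supported version is in [Saf26], and a rank test for arbitrary ridge functions is in [DS26]. Lemma C.1 is an auxiliary bound of this kind. The new step is to embed it in the cells of an arbitrary convex partition.

## 2 Notation and preliminaries

**Notation.** Inputs follow the standard Gaussian measure $\gamma$. We write $\varphi$ and $\bar\Phi$ for the one-dimensional Gaussian density and upper tail, $D(\cdot\|\cdot)$ for relative entropy, and $\ell=\log(m/k)$. Constants $c,C>0$ depend only on $\eta$ unless stated otherwise.

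**Scalar MoE layers.** An $(m,k,w,d)$-MoE has routing vectors $r_1,\dots,r_m\in\mathbb R^d$ and computes
$$f(x)=\sum_{i\in S(x)}\sum_{a=1}^w \alpha_{ia}\,\sigma(\langle b_{ia},x\rangle)\in\mathbb R .$$
Here $S(x)$ indexes the $k$ largest scores $\langle r_i,x\rangle$, with ties going to the smaller index. This is the model of [BR25] with output along one direction. Remark 3.6 removes the ties from our constructions.

**Remark 2.1 (Other input distributions).** For $\sigma(t)=1$, $t$ or $\max(0,t)$, teacher and student are positively homogeneous of the same degree. Their relative error is therefore the same under every rotationally invariant law with finite second moment and no atom at $0$.

**Convex partitions.** A convex partition is a finite family of disjoint nonempty open convex *cells* $V_j$ that cover $\mathbb R^n$ up to a null set. An $(m',k',w',d)$-MoE induces one with at most $\binom{m'}{k'}$ cells, even if its router has biases. This is all that we use about the student's router. Fixing some input coordinates almost surely leaves a convex partition with no more cells.

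Let $J$ be the index of the cell containing the input. Let $\nu_j$ be $\gamma$ conditioned on $V_j$, with mean $\mu_j$, covariance $\Sigma_j$ and coordinate marginals $\nu_{j,a}$. Put $\|v\|_j^2=v^\top\Sigma_j^{-1}v$.

**Fact 2.2.**

(a) [BL76, BGL14] $\operatorname{Var}_{\nu_j}F\le\mathbb E_{\nu_j}\|\nabla F\|^2$, and in particular $\Sigma_j\preceq I$. Also $\nu_j(\langle b,x-\mu_j\rangle\ge u)\le e^{-u^2/(2\|b\|^2)}$ for $u\ge0$.

(b) [LV07, Section 5] A nonconstant affine function of $x\sim\nu_j$ has a log-concave density and a log-concave tail. If its mean is $a$ and its standard deviation is $s$, then it exceeds $a$ with probability at least $1/e$, and its density at $z$ is at most $s^{-1}\min(1,Ce^{-c|z-a|/s})$.

(c) [CS10] Log-concave densities on $\mathbb R$ that converge in law to $N(0,1)$ converge uniformly to $\varphi$.

(d) [DS01] An $a\times b$ standard Gaussian matrix has operator norm at most $\sqrt a+\sqrt b+u$ with probability at least $1-e^{-u^2/2}$.

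By (b), a cell extends at least $1/e$ standard deviations past its mean in every direction. Hence
$$\mu_j+v\in V_j\quad\text{whenever }\|v\|_j\le1/3. \tag{2.1}$$

## 3 Benefits of granularity with a single output

We begin with two lemmas shared by all the proofs, and then treat students of increasing width.

### 3.1 Geometry of convex routing

In this subsection, fix a convex partition of $\mathbb R^n$ with at most $e^L$ cells, where $L\ge1$.

**Lemma 3.1 (Entropy budget).** *We have $\|\mu_j\|^2\le2\log(1/\gamma(V_j))$, and*
$$\mathbb E\|\mu_J\|^2=\mathbb E\operatorname{tr}(I-\Sigma_J)\le\mathbb E\log\det\Sigma_J^{-1}\le2L,\qquad \mathbb E\sum_{a=1}^n D(\nu_{J,a}\|N(0,1))\le L .$$

*Proof.* We have $D(\nu_j\|\gamma)=\log(1/\gamma(V_j))$, whose average is the entropy $H(J)\le L$. A law with mean $\mu$ has relative entropy at least $\|\mu\|^2/2$, and relative entropy to a product measure is superadditive. This gives the first and last claims.

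The equality is the law of total variance, and the next inequality is $1-\lambda\le-\log\lambda$. Finally, the differential entropy of $x$ given $J$ equals $\frac n2\log(2\pi e)-H(J)$ and is at most $\frac12\mathbb E\log\det(2\pi e\Sigma_J)$. ∎

Now fix an orthogonal projection $\Pi_j$ for each cell, and define
$$\hat x=\mathbb E[x\mid J,\Pi_Jx],\qquad x_\tau=(1-\tau)x+\tau\hat x .$$
Then $x_\tau$ lies in the same cell as $x$, and $\Pi_Jx_\tau=\Pi_Jx$. If all the $\Pi_j$ vanish, then $\hat x=\mu_J$.

**Lemma 3.2 (Shrinking the cells).** *We have $\mathbb E\|\hat x-\Pi_Jx\|^2\le2L$. Moreover, for $0\le\tau\le1/2$:*

*(a) If $\tau(L+\sqrt n)\le A$ and a function $\Delta$ satisfies $\mathbb P(|\Delta(x_\tau)|\ge b)\ge\alpha>0$, then $\mathbb E\Delta(x)^2\ge c(A,\alpha)\,b^2$.*

*(b) With probability at least $1-C\tau(L+\sqrt n)$, the cell $V_J$ contains $x+v$ for all $\|v\|_J\le\tau/3$.*

*Proof.* Put $u=x-\Pi_Jx$, $\hat u=\hat x-\Pi_Jx$ and $n_j=n-\operatorname{rank}\Pi_j$. A *fiber* is a set on which $(J,\Pi_Jx)$ is constant. By the chain rule, the law of $u$ on a fiber has average relative entropy at most $L$ to the standard Gaussian on $\ker\Pi_J$. So $\mathbb E\|\hat u\|^2\le2L$.

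The map $x\mapsto x_\tau$ is a homothety of each fiber into itself. Changing variables on the fibers gives $\mathbb E\Psi(x)\ge\mathbb E[\Psi(x_\tau)R]$ for every $\Psi\ge0$, where
$$\log R=n_J\log(1-\tau)+\Big(\tau-\frac{\tau^2}2\Big)\|u\|^2-\tau(1-\tau)\langle u,\hat u\rangle-\frac{\tau^2}2\|\hat u\|^2 .$$
Since $\log(1-\tau)\ge-\tau-\tau^2$, we obtain
$$\mathbb E\Psi(x)\ge\mathbb E\big[\Psi(x_\tau)e^{-\tau Y-2n\tau^2}\big],\qquad Y=\big|\|u\|^2-n_J\big|+|\langle u,\hat u\rangle|+\|\hat u\|^2. \tag{3.1}$$

On cell $j$, the mean of $\|u\|^2-n_j$ has absolute value at most $\|\mu_j\|^2+\operatorname{tr}(I-\Sigma_j)$. Its variance is at most $4\mathbb E_{\nu_j}\|x\|^2$ by Fact 2.2(a). So the first term of $Y$ has mean at most $4L+2\sqrt n$. Fact 2.2(a), applied on fibers, bounds the mean of the second term by $\mathbb E\|\hat u\|^2+\mathbb E\|\hat u\|$. Hence $\mathbb EY\le C(L+\sqrt n)$.

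For (a), take $\Psi=\Delta^2$ in (3.1) and note that $\mathbb P(\tau Y>2CA/\alpha)\le\alpha/2$.

For (b), we may assume $\tau\sqrt n\le1$. Take $\Pi_j=0$, and let $\Psi$ be the indicator of $\bigcup_j((1-\tau)V_j+\tau\mu_j)$. By (3.1), this set has measure at least $1-C\tau(L+\sqrt n)$. Its points have the stated property by (2.1) and convexity. ∎

### 3.2 Separation for constant, linear and narrow ReLU experts

**Theorem 3.3 (One output, one neuron per expert).** *For every $\eta\in(0,1)$ there are $C,c>0$ with the following property. Let $\sigma(t)$ be $1$, $t$ or $\max(0,t)$. Let $k\ge1$, $m\ge Ck$ and $d\ge3k\ell^2$. Then there is an $(m,k,1,d)$-MoE $f\ne0$ such that*
$$\mathbb E(f-g)^2\ge c\,\mathbb Ef^2$$
*for every $(m',k',w',d)$-MoE $g$ with $\binom{m'}{k'}\le\binom mk^{1-\eta}$, provided in the ReLU case that $k'w'\le ck\ell$. For $\sigma=1$, the function $f$ takes values in $\{0,1\}$ almost surely.*

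For $C$ large, the ReLU condition includes equal active parameters, $k'w'=k$.

**Construction.** Let $n=\lceil k\ell^2\rceil$, and use input coordinates $(x_0,x,x')\in\mathbb R\times\mathbb R^n\times\mathbb R^n$. There are two kinds of experts.

- There are $M=\lfloor m/2\rfloor$ *ordinary* experts, with scores $z_i=\langle r_i,x\rangle$ and output $0$.
- There are $M_0=\lfloor m/(2k)\rfloor$ *reference* scores $\langle q_b,x'\rangle$, each shared by $k$ experts. The $a$-th of these copies outputs $(-1)^{a-1}\sigma(x_0)$.

Any remaining experts are later copies of the first reference score, with output $0$.

Let $t=\max_b\langle q_b,x'\rangle$ and $K=|\{i:z_i>t\}|$. The ordinary experts above $t$ are selected first, and copies of the winning reference fill the other slots. Therefore
$$f=\sigma(x_0)\,\chi_t(x),\qquad \chi_t(x)=(k-K)_+\bmod 2. \tag{3.2}$$

*Proof sketch.* The relevant thresholds are $t\approx\sqrt{2\ell}$. Raising the conditional mean of one score to about $t$ uses about $\ell$ of the entropy budget. A student with $L<(1-c)k\ell$ must therefore leave a constant fraction of the active scores with smaller conditional means. Shrinking the cell by $\tau\asymp1/(k\ell)$ pushes exactly one of these scores below $t$ with constant probability. This flips $\chi_t$, while the student stays affine. Appendix A gives the full proof.

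### 3.3 Separation for wide ReLU experts

If the teacher's experts are wide, a student with equal active parameters is no longer affine along the shrinking segment. We then use a different teacher, and shrink only in directions that the student's neurons do not read.

**Theorem 3.4 (One output, wide experts).** *For every $\eta\in(0,1)$ there are $C,c>0$ with the following property. Let $m\ge Ck$, $w\ge C\ell$ and $d\ge Ck(w+\ell^2)$. Then there is a ReLU $(m,k,w,d)$-MoE $f\ne0$ such that*
$$\mathbb E(f-g)^2\ge c\min\Big(1,\frac{w}{k\ell^2}\Big)\mathbb Ef^2$$
*for every $(m',k',w',d)$-MoE $g$ with $\binom{m'}{k'}\le\binom mk^{1-\eta}$ and $k'w'\le3kw$.*

The proof, in Appendix B, allows $g$ to be any function of $3kw$ linear forms on each cell. At equal active width, this covers students with gated neurons and softmax weights.

### 3.4 Separation without matching active parameters

Let $\sigma$ be the ReLU, and consider
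$$f(x)=\sigma(x_0)\prod_{a=1}^k\operatorname{sgn}(x_a). \tag{3.3}$$
This is an $(m,k,1,d)$-MoE whenever $m\ge2k$ and $d>k$. Use routing vectors $e_1,\dots,e_k$ and $m-k$ zero vectors. Every expert outputs $\sigma(x_0)/k$, and the $a$-th expert with a zero routing vector adds $2(-1)^a\sigma(x_0)$. If $b$ of $x_1,\dots,x_k$ are negative, the first $b$ of the latter experts are active, and the total is $(-1)^b\sigma(x_0)$.

**Theorem 3.5 (Width does not replace granularity).** *For every $\eta\in(0,1)$ there is $c>0$ with the following property. Let $2\le W\le\exp(ck^{1/5})$. Let $g$ be an $(m',k',w',d)$-MoE with any continuous activation and any weights, such that*
$$k'w'\le W,\qquad \binom{m'}{k'}\le\exp\big(ck/\log^{5/2}W\big).$$
*Then the layer (3.3) satisfies $\mathbb E(f-g)^2\ge(1-\eta)\,\mathbb Ef^2$.*

A top-1 layer with $2^k$ one-neuron experts computes (3.3). So for polynomial $W$, the exponent is tight up to a factor $O(\log^{5/2}k)$.

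Taking $W=\max(2,m'w')$ gives two bounds on the total size of a student with relative error below $1-\eta$. A top-1 student needs $\exp(\Omega(k^{1/5}))$ neurons. A student with $\mathrm{poly}(k)$ neurons needs granularity $\Omega(k/\log^{7/2}k)$.

*Proof sketch.* A typical input has about $\log W$ coordinates within $(\log W)/k$ of zero. We resample these coordinates. The cell may be very thin in some directions, but we can stay inside it by adjusting $O(L)$ other coordinates without changing their signs. On the resulting box the teacher is a parity of about $\log W$ signs, which $W$ neurons cannot approximate. Appendix C gives the full proof.

**Remark 3.6 (Distinct routing vectors).** In (3.2), multiply the $a$-th copy of $q_b$ by $1-a\varepsilon$. As $\varepsilon\to0$, the layer converges in $L^2$ to a function that is bounded by $|\sigma(x_0)|$ and equals (3.2) when $t>0$. The proof uses only these two properties. In (3.3), replace the $a$-th zero vector by $-a\varepsilon e_0$; this layer converges in $L^2$ to (3.3). So both lower bounds hold with distinct routing vectors.

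## 4 Limitations and future directions

For ReLU widths between $c\ell$ and $k\ell^2$, we do not obtain the optimal exponent and a constant error at the same time. Theorem 3.5 loses logarithmic factors and does not improve as $m/k$ grows. We do not know whether $\binom mk^{1-\eta}$ configurations remain necessary for students of every polynomial width.

Our constants are not optimized, and our teachers depend on cancellations between experts or between neurons. The theorems do not say how often trained layers compute functions of this kind.

## A Proof for one-neuron experts, Theorem 3.3

We first record estimates for random routers. We then find a score that shrinking will push across the threshold, and finally convert this crossing into approximation error.

In Appendices A and B, set $\delta=\eta/40$ and $L=(1-20\delta)k\ell$. The lower bound on $\ell$ is chosen last, so we assume freely that $\ell$ is large. Since $\log\binom mk\le k(\ell+1)$, the student has at most $e^L$ cells.

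### A.1 Random routing vectors

Draw the $r_i$ independently from $N(0,I_n/n)$, with $n=\lceil k\ell^2\rceil$. For any fixed integer $\Lambda\ge1$, with probability at least $1-e^{-k\ell}$,
$$\sum_{i\in T}\langle r_i,v\rangle^2\le(1+\delta)\|v\|^2\quad\text{for all }v\text{ and all }|T|\le\Lambda k. \tag{A.1}$$
This follows from Fact 2.2(d) with $u^2=2(\Lambda+1)k(\ell+1)=o(n)$ and a union bound. In this appendix, $\Lambda=1$.

Call $t$ *admissible* if $1-4\delta\le M\bar\Phi(t)/k\le1-3\delta$. The bounds $\varphi(t)/(2t)\le\bar\Phi(t)\le\varphi(t)/t$ show that admissible values satisfy
$$2(1-\delta)\ell\le t^2\le2\ell,\qquad M\varphi(t)\le2kt,$$
and that they form an interval of length at least $c/t$.

Given $x$, the scores are independent $N(0,s^2)$ variables, where $s^2=\|x\|^2/n$ has mean $1$ and variance $2/n$. With probability at least $1/2$ we have $|s^2-1|\le2/\ell$. In that case, for admissible $t$,
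$$N(0,s^2)\text{ has density at least }ctk/m\text{ on }[t,t+1/t],\text{ and mass at most }Ck/m\text{ on }(t,\infty). \tag{A.2}$$

Draw the $q_b$ in the same way. By (A.2), with probability at least $c$ one of the $M_0\asymp m/k$ reference scores is admissible and the others lie below the admissible interval. So we can fix the $q_b$ such that $t(x')$ is admissible with probability at least $c$.

### A.2 Finding a score just above the threshold

Fix an admissible $t$, routing vectors satisfying (A.1), and a convex partition of $\mathbb R^n$ with at most $e^L$ cells.

Call a cell *large* if its measure is at least $e^{-L-\delta k\ell}$. The other cells have total measure at most $e^{-\delta k\ell}$. Call score $i$ *pinned* in cell $j$ if $|\langle r_i,\mu_j\rangle|>(1-\delta)t$, and *free* otherwise.

In a large cell, $\|\mu_j\|^2\le2(1-19\delta)k\ell$ by Lemma 3.1. By (A.1), any set of $p\le k$ pinned scores then satisfies
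$$p\le\frac{(1+\delta)(1-19\delta)}{(1-\delta)^3}\,k\le(1-14\delta)k. \tag{A.3}$$
This excludes $p=k$, so (A.3) bounds the total number of pinned scores.

Put $B=8/\delta$. Let $\mathcal A_h$ be the event that:

- the cell is large and $K\le k$;
- exactly one free score lies in $(t,t+Bh]$, and that score lies in $(t,t+h]$.

**Lemma A.1.** *For each admissible $t$, the routing vectors have the following property with probability at least $c$. They satisfy (A.1), and for every convex partition with at most $e^L$ cells there is $h\le C/(kt)$ with $\mathbb P_x(\mathcal A_h)\ge c$.*

*Proof.* Let $k_0$ be a large constant.

**Case $k\ge k_0$.** Take $h=\theta/(kt)$, where $\theta=\delta^2/(160B)$. Let $G$ be the tail function of a free score in a given cell, and let $a\le(1-\delta)t$ be its mean. Fact 2.2 and $\|r_i\|^2\le2$ give $G(a)\ge1/e$ and $G(t)\le e^{-(t-a)^2/4}$. Concavity of $\log G$ then gives $G(t+h)\le e^{-\delta th/5}G(t)$. Thus
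$$G(t)-G(t+h)\ge\frac{\delta\theta}{10k}G(t).$$

Sum over the free scores and average over the large cells. By (A.3), the expected number of free scores in $(t,t+h]$, counted on large cells only, is at least
$$\frac{\delta\theta}{10k}\big(\mathbb E_x\min(K,k)-(1-13\delta)k\big).$$
Let $H$ and $H'$ count all the scores in $(t,t+h]$ and in $(t,t+Bh]$. Subtracting the contributions of $H'\ge2$ and of $K>k$ gives
$$\mathbb P_x(\mathcal A_h)\ge Q:=\frac{\delta\theta}{10k}\big(\mathbb E_x\min(K,k)-(1-13\delta)k\big)-\mathbb E_x\big[H(H'-1)+H\mathbf 1_{K>k}\big].$$
The quantity $Q$ does not depend on the partition, and it is defined for all routing vectors. We now average it over them.

Except with probability $C/k$, we have $|s^2-1|\le\delta/(10t^2)$. Given such an $x$, the count $K$ is binomial with mean between $(1-5\delta)k$ and $(1-2\delta)k$. For $k_0$ large, Chebyshev's inequality yields
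$$\mathbb E\min(K,k)\ge(1-6\delta)k,\qquad \mathbb P(K\ge k)^{1/2}\le\delta^2/40 .$$

Given any $x$, the density of a score on $[t,\infty)$ is at most $\omega\varphi(t)$, where $\omega=\exp(t^2(s^2-1)_+/2)$. The chi-squared moment generating function gives $\mathbb E\omega^2\le1+e^{2t^4/n}\le4$. Since $Mh\varphi(t)\le2\theta$, conditional independence gives
$$\mathbb EH(H'-1)\le4B\theta^2\,\mathbb E\omega^2\le\frac{\delta^2\theta}{10},\qquad \mathbb EH\mathbf 1_{K>k}\le2\theta\,\mathbb E\big[\omega\,\mathbb P(K\ge k\mid x)\big]\le\frac{\delta^2\theta}{10}.$$
Hence $\mathbb EQ\ge\delta^2\theta/2$. As $Q\le1$, we have $Q\ge c$ with probability at least $c$. Intersecting with (A.1) costs at most $e^{-k\ell}$.

**Case $k<k_0$.** For $a\in[k]$, put $h_a=(2B)^{a-k}/t$. Let $\mathcal E$ be the event that each window $(t+h_a/2,t+h_a]$ contains exactly one score and no other score exceeds $t$. By (A.2), $\mathcal E$ has probability at least $c$ jointly over the routing vectors and $x$. So with probability at least $c$, the routing vectors satisfy both (A.1) and $\mathbb P_x(\mathcal E)\ge c$.

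Suppose $\mathcal E$ occurs in a large cell. By (A.3), one of the $k$ windows holds a free score. If $a$ is the first such window, then $\mathcal A_{h_a}$ occurs, because $h_{a+1}/2=Bh_a$. Thus some $a$ has
$$\mathbb P_x(\mathcal A_{h_a})\ge\big(\mathbb P_x(\mathcal E)-e^{-\delta k\ell}\big)/k\ge c. \qquad ∎$$

### A.3 From a crossing to approximation error

Let $t$ and the routing vectors be as in Lemma A.1. Suppose that on each cell of a convex partition with at most $e^L$ cells, $g$ is an affine function plus a linear combination of at most $W$ ReLUs of affine functions. We claim that
$$\mathbb E(\chi_t-g)^2\ge c\quad\text{if }W/(k\ell)\text{ is at most a small enough constant.} \tag{A.4}$$

Take $h$ from Lemma A.1. Put $\tau=h/(\delta t)\le C/(k\ell)$ and $\Pi_j=0$.

*Free scores.* At the point $x_\upsilon$, a free score exceeds $t$ exactly when
$$z_i-t>\frac{\upsilon}{1-\upsilon}\big(t-\langle r_i,\mu_J\rangle\big).$$
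The last factor lies in $[\delta t,2t]$. For $\upsilon\in\{\tau,2\tau\}$, the right side therefore lies in $[h,Bh]$. So on $\mathcal A_h$, the number of free scores above $t$ is one less at both $x_\tau$ and $x_{2\tau}$ than at $x$.

*Pinned scores and neurons.* Fix a cell $j$ and a nonconstant affine function $\lambda$, and put $a=\lambda(\mu_j)$. If $\lambda$ vanishes somewhere on $[x,x_{2\tau}]$, then $\lambda(x)-a$ lies between $-a$ and $-a/(1-2\tau)$. This interval has length at most $4\tau|a|$ and lies at distance $|a|$ from the mean. By Fact 2.2(b), its $\nu_j$-probability is at most $C\tau$.

Apply this to $z_i-t$ for the pinned scores of a large cell, and to the $W$ neurons. The total probability that one of them changes sign is at most
$$C\tau(k+W)\le C\Big(\frac1\ell+\frac W{k\ell}\Big)\le\frac12\mathbb P(\mathcal A_h).$$

So with probability at least $c$, the function $g$ is affine on the segment and $\chi_t(x)\ne\chi_t(x_\tau)=\chi_t(x_{2\tau})$. On this event, $\Delta=\chi_t-g$ satisfies
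$$|\Delta(x)-2\Delta(x_\tau)+\Delta(x_{2\tau})|=1 .$$
Hence $\mathbb P(|\Delta(x_\upsilon)|\ge1/4)\ge c$ for some $\upsilon\in\{0,\tau,2\tau\}$. Since $\tau(L+\sqrt n)\le C$, Lemma 3.2(a) proves (A.4).

*Proof of Theorem 3.3.* By Fubini's theorem, we can fix the $r_i$ so that, with probability at least $c$ over $x'$, the threshold $t(x')$ is admissible and the property in Lemma A.1 holds. Condition on all the coordinates outside $x$. When $\sigma(x_0)\neq0$, the function $g/\sigma(x_0)$ has the form required in (A.4), with $W=0$ for constant and linear activations. Integrating (A.4) gives
$$\mathbb E(f-g)^2\ge c\,\mathbb E\sigma(x_0)^2\ge c\,\mathbb Ef^2 .$$
Taking $g=0$ shows that $f\ne0$. ∎

## B Proof for wide ReLU experts, Theorem 3.4

We construct the teacher, show that each cell of the student misses some active experts, and shrink in the missed directions.

### B.1 Construction of the teacher

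Set $w_0=\lfloor w/2\rfloor$, $N=kw_0$, $\varepsilon=\delta^4/256$ and $\Lambda=\lceil36/\varepsilon\rceil$. Use coordinates $(x,y,y')\in\mathbb R^n\times\mathbb R^{d_0}\times\mathbb R^{d_0}$, where $d_0$ is a large constant multiple of $kw$.

Draw $m$ routing vectors acting on $x$ as in Section A.1. Given $s^2\ge1-\delta$, the number of scores above $t_0=(1-\delta)\sqrt{2\ell}$ is binomial with mean at least $ke^{\delta\ell/2}$. We may therefore fix routing vectors that satisfy (A.1) and whose $k$-th largest score exceeds $t_0$ with probability at least $3/4$.

Choose unit vectors $b_{ia}\in\mathbb R^{d_0}$, for $i\in[m]$ and $a\in[w_0]$, with
$$\sum_{i\in T}\sum_a\langle b_{ia},v\rangle^2\le4\|v\|^2\quad\text{for all }v\text{ and all }|T|\le\Lambda k. \tag{B.1}$$
Normalized Gaussian vectors work. Indeed, since $w\ge\ell$, a union bound shows that with positive probability all the relevant submatrices have norm at most $\frac32\sqrt{d_0}$ and all the columns have norm at least $\frac34\sqrt{d_0}$.

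Define
$$F_S(y)=\sum_{i\in S}\sum_a\sigma(\langle b_{ia},y\rangle),\qquad f=F_{S(x)}(y)-F_{S(x)}(y').$$
This is a nonzero $(m,k,w,d)$-MoE. Each $F_S$ is convex and $2\sqrt N$-Lipschitz, so $\mathbb Ef^2\le8N$.

### B.2 Every cell misses some active experts

On cell $j$, the student depends on at most $3kw\le9N$ linear forms. Let $\Pi_j$ project $\mathbb R^{d_0}$ onto the span of their $y$-components, and let
$$T_j=\Big\{i:\sum_a\|\Pi_jb_{ia}\|^2>\varepsilon w_0\Big\}.$$
If $T_j$ had $\Lambda k$ or more elements, then (B.1) would give $\Lambda\varepsilon N<4\operatorname{rank}\Pi_j\le36N$, which is false. So $|T_j|<\Lambda k$.

By (A.1), Gaussian concentration and a union bound, with probability at least $1-e^{-2}$ every $j$ satisfies
$$\sum_{i\in T_j}\langle r_i,x\rangle^2\le(1+\delta)\big(\sqrt{\Lambda k}+\sqrt{2L+4}\big)^2<(1-\delta)kt_0^2 .$$
Therefore, with probability at least $1/2$ over $x$,
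$$|S(x)\setminus T_j|\ge\delta k\quad\text{for all }j. \tag{B.2}$$

### B.3 Shrinking in the missed directions

Fix an $x$ satisfying (B.2), write $S=S(x)$, and fix all the other coordinates outside $y$. Apply Section 3.1 to the resulting partition of $\mathbb R^{d_0}$, with the projections $\Pi_j$. Then $g(y_\tau)=g(y)$, while convexity gives
$$F_S(y)-F_S(y_\tau)\ge\tau\Gamma,\qquad \Gamma=F_S(y)-F_S(\hat y). \tag{B.3}$$

Given $(J,\Pi_Jy)$, a neuron $b$ contributes to $\Gamma$ the same conditional mean as $\frac12(|\langle b,y\rangle|-|\langle b,\hat y\rangle|)$. This mean is nonnegative by Jensen's inequality. Let $U_j$ consist of the neurons of the experts in $S\setminus T_j$, so that $|U_j|\ge\delta N$. Dropping the other neurons gives
$$2\,\mathbb E\Gamma\ge\mathbb E\sum_{b\in U_J}|\langle b,y\rangle|-\mathbb E\sum_{b\in U_J}|\langle b,\hat y\rangle| .$$

In expectation, at most $\delta N/2$ of the $N$ neurons of $F_S$ have $|\langle b,y\rangle|\le\delta/2$. So the first term is at least $\delta^2N/4$.

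For the second term, write $\hat y=\Pi_J(y-\mu_J)+v$. Lemmas 3.1 and 3.2 give $\mathbb E\|v\|^2\le4L$. Since $\Sigma_j\preceq I$, the definition of $T_j$ and (B.1) give
$$\mathbb E\sum_{b\in U_J}\langle b,\Pi_J(y-\mu_J)\rangle^2\le\varepsilon N,\qquad \mathbb E\sum_{b\in U_J}\langle b,v\rangle^2\le16L .$$
By Cauchy–Schwarz and $w\ge C\ell$, the second term is at most $\sqrt\varepsilon N+4\sqrt{NL}\le\delta^2N/8$.

Thus $\mathbb E\Gamma\ge\delta^2N/16$. Since $\Gamma\le F_S(y)$ and $\mathbb EF_S^2\le N^2$, it follows that $\mathbb P(\Gamma\ge cN)\ge c$.

Take $\tau=1/(L+\sqrt N)$, so that $\tau(L+\sqrt{d_0})\le C$. By (B.3), at one of $y$ and $y_\tau$ we have $|f-g|\ge c\tau N$ with probability at least $c$. Lemma 3.2(a) gives
$$\mathbb E_y(f-g)^2\ge c\tau^2N^2\ge cN\min\Big(1,\frac w{k\ell^2}\Big).$$
Integrate over the fixed coordinates and use $\mathbb Ef^2\le8N$. ∎

## C Proof for unmatched active parameters, Theorem 3.5

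We first lower-bound the error of ridge sums on one box, and then place such boxes inside the cells. A *ridge function* is a continuous function of one linear form. In every dimension, write $\chi(u)=\prod_a\operatorname{sgn}(u_a)$.

### C.1 Ridge sums cannot approximate parity on a box

For an integer $p$, put $n=p^4$ and $\beta=70\sqrt p/n$. Define the probability densities
$$\psi(s)=\beta^{-1}\cos^2\Big(\frac{\pi s}{2\beta}\Big)\mathbf 1_{|s|\le\beta},\qquad \phi=\psi^{*n},\qquad \lambda(s)=(1-|s|)_+,\qquad \kappa=\lambda*\phi .$$
The density $\psi$ is $C^1$ and has Fisher information $\pi^2/\beta^2$. The density $\kappa$ is at most $1$ and is supported in $[-R,R]$, where $R=1+70\sqrt p$. We use the same letters for product densities, and write $\|\cdot\|_\kappa$ and $\|\cdot\|_\lambda$ for the corresponding $L^2$ norms.

**Lemma C.1.** *Let $p\le p'\le4p$, and let $g$ be a sum of $W\le2^{p/2}$ ridge functions on $\mathbb R^{p'}$. Then $\|g-\chi\|_\kappa\ge1-o(1)$ as $p\to\infty$, uniformly in $g$.*

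*Proof.* We may assume $\|g\|_\kappa\le2$. The function $G=g*\phi$ is a sum of $W$ ridge functions of class $C^n$. Putting one derivative on each factor $\psi$ gives
$$\partial_v^nG(u)=\mathbb E\Big[g\Big(u-\sum_{l=1}^n\xi_l\Big)\prod_{l=1}^n\partial_v\log\psi(\xi_l)\Big],$$
where the $\xi_l\sim\psi$ are independent. By Cauchy–Schwarz,
$$|\partial_v^nG(u)|^2\le(\pi\|v\|/\beta)^{2n}\,(g^2*\phi)(u).$$

Let $u_0,u\sim\lambda$ be independent, so that $\|u-u_0\|\le4\sqrt p$. Each coordinate of a fixed convex combination of $u_0$ and $u$ is a difference of two independent variables with densities at most $2$ on $[0,1]$. So the combination has density at most $4^{p'}\lambda$.

Let $P$ be the Taylor polynomial of $G$ at $u_0$ of degree $n-1$. The integral form of the remainder gives
$$\big(\mathbb E_{u_0}\|G-P\|_\lambda^2\big)^{1/2}\le\frac{(4\pi\sqrt p/\beta)^n}{n!}\,2^{p'}\|g\|_\kappa\le2^{-n+4p+1}.$$
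Fix a $u_0$ for which $\|G-P\|_\lambda$ obeys this bound.

Jensen's inequality gives $\|G-\chi*\phi\|_\lambda\le\|g-\chi\|_\kappa$. Adding noise drawn from $\phi$ changes a given sign with probability at most $\beta\sqrt n$. Hence $\|\chi*\phi-\chi\|_\lambda^2\le4p'\beta\sqrt n=O(p^{-1/2})$. Together,
$$\|P-\chi\|_\lambda\le\|g-\chi\|_\kappa+o(1).$$

The left side is the Hilbert–Schmidt distance between the kernels $P(u-u')$ and $\chi(u-u')$ on $[0,1]^{p'}$. The first has rank at most $Wn$, because $P$ is a sum of $W$ ridge polynomials of degree less than $n$. The second is the $p'$-th tensor power of $\operatorname{sgn}(u-u')$. That kernel is real and antisymmetric with Hilbert–Schmidt norm $1$, so its singular values come in pairs and are at most $2^{-1/2}$. By the Eckart–Young theorem,
$$\|P-\chi\|_\lambda^2\ge1-Wn2^{-p'}=1-o(1). \qquad ∎$$

### C.2 Directions that stay inside a cell

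**Lemma C.2.** *Consider a convex partition of $\mathbb R^k$ with at most $e^L$ cells. There are sets $Q_j\subseteq[k]$ of* pivots, *with $\mathbb E|Q_J|\le2L$, such that each $a\notin Q_j$ has a vector $v_{j,a}\in e_a+\mathbb R^{Q_j}$ with $\|v_{j,a}\|_j\le2$.*

*Proof.* We use a standard maximal-volume selection. Let $\Omega=\Sigma_j^{-1}\succeq I$, and let $Q_j$ maximize $4^{-|Q|}\det\Omega_Q$ over the principal submatrices $\Omega_Q$. Schur complements of $\Omega$ also dominate the identity, so comparison with the empty set gives $4^{|Q_j|}\le\det\Omega_{Q_j}\le\det\Omega$. Lemma 3.1 now bounds $\mathbb E|Q_J|$. For $a\notin Q_j$, maximality gives
$$\min_{v\in e_a+\mathbb R^{Q_j}}v^\top\Omega v=\frac{\det\Omega_{Q_j\cup\{a\}}}{\det\Omega_{Q_j}}\le4. \qquad ∎$$

### C.3 Proof of the separation

Condition on all the coordinates other than $x_1,\dots,x_k$, and divide by $\sigma(x_0)$ when it is nonzero. Put $L=\max(1,\log\binom{m'}{k'})$. It suffices to show that $\mathbb E(\chi-g)^2\ge1-\eta$ whenever $g$ is a sum of $W$ ridge functions on each of at most $e^L$ convex cells in $\mathbb R^k$.

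For a large constant $p_0$, set
$$p=\max(p_0,\lceil2\log_2W\rceil),\qquad h=\frac{2p}{k\varphi(0)},\qquad \tau=48pRh,\qquad \varepsilon=\tau(L+\sqrt k).$$
Since $\tau\le Cp^{5/2}/k$, taking $c$ small in the theorem makes $\varepsilon$ as small as we wish. Below, $o(1)$ refers to $p_0\to\infty$ and $\varepsilon\to0$. As $\tau\ge1/k$, each of $L/k$, $1/\sqrt k$ and $Rh$ is at most $\varepsilon$.

**Choosing a box.** Draw $x\sim\gamma$, and mark each coordinate $a$ independently with probability $\kappa(x_a/h)$. Let $A$ be the set of marked coordinates outside $Q_J$. Let $\mathcal G$ be the event that:

1. $x+v\in V_J$ whenever $\|v\|_J\le\tau/3$;
2. $|x_a|>\tau(\Sigma_J)_{aa}^{1/2}$ for every $a\in Q_J$;
3. $\|x\|\le2\sqrt k$;
4. $p\le|A|\le4p$.

Condition 1 fails with probability at most $C\varepsilon$, by Lemma 3.2(b). Condition 2 fails with probability at most $2\tau\,\mathbb E|Q_J|\le4\varepsilon$, by Fact 2.2(b). Condition 3 fails with probability $o(1)$.

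For condition 4, the total number of marks is binomial with mean $(2+o(1))p$. For a uniformly random $a\in[k]$, Lemmas 3.1 and C.2 give
$$\mathbb ED(\nu_{J,a}\|N(0,1))\le\varepsilon,\qquad \mathbb P(a\in Q_J)\le2\varepsilon .$$
By Pinsker's inequality and Fact 2.2(c), with probability $1-o(1)$ the coordinate $a$ is not a pivot and the density of $\nu_{J,a}$ is uniformly within $o(1)$ of $\varphi$. Hence $\mathbb E|A|\ge(2-o(1))p$, and the expected number of marked pivots is $o(p)$. The inequalities of Markov and Chebyshev give condition 4 with probability $1-o(1)$. Thus $\mathbb P(\mathcal G)=1-o(1)$.

**The error on the box.** Draw independent $u_a\sim\kappa$ for $a\in A$, and set
$$y=x+\sum_{a\in A}(hu_a-x_a)\,v_{J,a}.$$
On $\mathcal G$, every possible $u$ gives $\|y-x\|_J\le4p\cdot2Rh\cdot2=\tau/3$. So $y$ lies in $V_J$.

The pivots keep their signs, since $|y_a-x_a|\le(\Sigma_J)_{aa}^{1/2}\|y-x\|_J$. The coordinates in $A$ become $hu_a$, and all the others are unchanged. As functions of $u$, therefore, $\chi(y)=\pm\chi(u)$ with a fixed sign, and $g(y)$ is a sum of $W$ ridge functions. Lemma C.1 shows that $\Delta=\chi-g$ satisfies
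$$\mathbb E_u\Delta(y)^2\ge1-o(1)\quad\text{on }\mathcal G. \tag{C.1}$$
Also $\|y-x\|\le\|y-x\|_J\le\tau/3$. So on $\mathcal G$, the Gaussian density at $y$ is at least $e^{-\varepsilon}$ times its value at $x$.

**Averaging over boxes.** Fix $j$, and run the marking and resampling from an arbitrary $x\in\mathbb R^k$, using $Q_j$ and the $v_{j,a}$. This Markov step preserves Lebesgue measure. To see this, use the linear coordinates
$$(x_a)_{a\notin Q_j}\qquad\text{and}\qquad x-\sum_{a\notin Q_j}x_av_{j,a}\in\mathbb R^{Q_j}.$$
The second component does not move. Each coordinate of the first independently either stays put or jumps from $s$ to $s'$, with the symmetric density $\kappa(s/h)\kappa(s'/h)/h$.

Writing $\gamma(\cdot)$ also for the Gaussian density, we conclude that
$$\int_{V_j}\Delta^2\,d\gamma=\int_{\mathbb R^k}\mathbb E\big[\Delta(y)^2\gamma(y)\mathbf 1_{V_j}(y)\mid x\big]\,dx\ge e^{-\varepsilon}\int_{V_j}\mathbb E\big[\Delta(y)^2\mathbf 1_{\mathcal G}\mid x\big]\,d\gamma(x).$$
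Summing over $j$ and using (C.1) gives $\mathbb E\Delta^2\ge1-o(1)$. Choosing $p_0$ large and then $c$ small completes the proof. ∎
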